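# Learning under Label Noise with Convex Surrogates and Few Rounds of Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classification problems can be learned from noisy labels by minimizing a convex surrogate risk, when the features, the loss and the rule that turns a parameter into a classifier may all be chosen freely. We answer this question for every known input distribution. The cost of a surrogate is its Lipschitz constant times its diameter, divided by the excess risk that it needs. Under random classification noise of rate $\eta$, a class has surrogates of cost $\mathrm{poly}\cdot(1-2\eta)^{-a}$, where $a\ge1$, if and only if it can be learned with $\lfloor a\rfloor$ rounds of polynomially many statistical queries. Thus noise-tolerant convex learning coincides with statistical query learning in constantly many rounds. We also show that convex learnability is not preserved by noise of any fixed rate: one class has cost $O(n^3)$ without noise and cost $2^{\Omega(n)}$ with noise, although it remains learnable in polynomial time. Finally, no convex surrogate of polynomial cost learns large-margin halfspaces with Massart noise.

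## 1 Introduction

Classifiers are commonly trained by solving a convex problem in place of the problem of minimizing the classification error. Given a distribution $D$ of labeled examples, one computes an approximate solution $\hat w$ of

$$\min_{w\in W}\ F(w),\qquad F(w)=\mathbb E_{(x,y)\sim D}\,f(w,x,y),\tag{1}$$

where $W$ and $f(\cdot,x,y)$ are convex, and then decodes $\hat w$ into a classifier.

The usual analysis has two parts. One first shows that every point with excess risk at most $\alpha$ decodes to a good classifier. One then uses that stochastic gradient descent finds such a point from $O(\kappa^2)$ examples, where

$$\kappa=GR/\alpha,\tag{2}$$

$G$ is the Lipschitz constant of the loss and $R$ is the diameter of $W$ [17]. We call $\kappa$ the *cost* of the surrogate. In this work we determine when it can be kept polynomial in the presence of label noise.

### 1.1 Convex surrogates and label noise

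Under random classification noise [1], each label is flipped independently with probability $\eta<1/2$. Under Massart noise, the flip probability may depend on the example and is only known to be at most $\eta$.

#### 1.1.1 Comparison with margin losses

Long and Servedio [13] showed that random classification noise defeats a broad family of boosting algorithms based on convex potentials. Several positive results followed. The unhinged loss is convex and its minimizers are unaffected by this noise [19]. The unbiased correction of a loss remains convex under a symmetry condition [16]. Mansour, Nock and Williamson [15] argued that the failure in [13] is caused by the parameterization of the model and not by convexity.

For large-margin halfspaces, Diakonikolas, Gouleakis and Tzamos [7] gave a convex surrogate that tolerates random classification noise. They also proved that under Massart noise no loss of the form $\phi(y\langle w,x\rangle)$, decoded by $\operatorname{sign}\langle w,x\rangle$, gives a weak learner.

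These negative results fix the form of the loss and the decoder. They leave open whether noise can always be handled by redesigning the convex problem.

#### 1.1.2 Comparison with statistical queries

Kearns [12] proved that every statistical query (SQ) algorithm can be made tolerant to random classification noise, with overhead polynomial in $1/(1-2\eta)$. Feldman, Guzmán and Vempala [9] showed that (1) can be solved with statistical queries, using $O(\kappa^2)$ adaptive gradient steps. This gives lower bounds against arbitrary convex surrogates for problems that are hard for SQ algorithms. It gives no superpolynomial bound for problems that are easy for them.

Chornomaz, Moran and Waknine [4] formalized reductions to (1) with arbitrary decoders and bounded their dimension in the noise-free case. We use the same notion of reduction and study its cost.

#### 1.1.3 Theoretical background

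Our main algorithm is a Bregman gradient method. Its convergence analysis follows the theory of relative smoothness [2, 14]. Using a known objective as a preconditioner for a similar unknown one, in order to save rounds, is an idea from distributed optimization [18]. Our observation is that label noise supplies such a preconditioner for every convex loss.

The role of adaptivity in SQ learning has been studied in [5, 6, 11]. Our first example iterates the masked parities of [11], in the spirit of the pointer chasing problems in [10]. The query lower bound uses the orthogonality argument of [3]. Our second example lifts a low-degree polynomial to a halfspace and treats a rare tail region separately, as is done in [8].

### 1.2 Contribution

We compare convex surrogates with SQ algorithms that ask their queries in a limited number of rounds. The input distribution is known to both.

- Under noise of rate $\eta$, every convex surrogate of cost $\kappa$ can be minimized in $O(\log(\kappa)/\eta)$ rounds, in any dimension (Theorem 3.2).
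- The best exponent of $1/(1-2\eta)$ in the cost equals the least number of rounds needed to learn the class (Corollary 3.4). Hence the surrogates that tolerate noise in the sense of Kearns learn exactly the classes that need constantly many rounds.
- The analogue of Kearns' theorem for convex learning is false. There is a class whose cost is polynomial if and only if $\eta=O(\log(n)/n)$, and exponential for every fixed $\eta>0$ (Theorem 4.2).
- Large-margin halfspaces with Massart noise have superpolynomial cost, for all features, convex losses and decoders (Theorem 4.3).

### 1.3 Organization

Section 2 defines the data model and the two kinds of learners. Section 3 shows that each can simulate the other and derives the characterization. Section 4 applies it to two learning problems. We discuss the scope of the results in Section 5 and conclude in Section 6. Longer proofs are collected in Appendix A.

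### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. For a distribution $\mu$ on a finite set $X$ and functions $u,v:X\to\mathbb R$, we put $\langle u,v\rangle_\mu=\mathbb E_{x\sim\mu}u(x)v(x)$. The Bregman divergence of a differentiable function $F$ is

$$B_F(u,w)=F(u)-F(w)-\langle\nabla F(w),u-w\rangle .$$

It is linear in $F$, and nonnegative if $F$ is convex.

## 2 Model

### 2.1 The data model

We fix a finite set $X$ and a known distribution $\mu$ on it. A function $\varphi:X\to[-1,1]$ defines a distribution $D_\varphi$ on $X\times\{\pm1\}$ by $x\sim\mu$ and $\mathbb E[y\mid x]=\varphi(x)$. A classifier $g:X\to\{\pm1\}$ has error $(1-\langle g,\varphi\rangle_\mu)/2$ under $D_\varphi$.

A learning problem specifies which classifiers are *acceptable*. For a target $h:X\to\{\pm1\}$ we consider two cases.

1. **Random classification noise.** Here $\varphi=(1-2\eta)h$, and $g$ is acceptable if $\mu(g\ne h)\le\varepsilon$.
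2. **Massart noise.** Here $\varphi h\ge1-2\eta$ pointwise, and $g$ is acceptable if its error is at most $\eta+\varepsilon$.

### 2.2 Convex surrogates

A *convex surrogate* consists of:

- a nonempty closed convex set $W$ of diameter at most $R$ in a real Hilbert space $\mathcal H$;
- convex $G$-Lipschitz losses $f(\cdot,x,y):W\to\mathbb R$;
- an accuracy $\alpha>0$;
- a decoder, which is an arbitrary map from $W$ to classifiers.

Its cost is given by (2), and we always take $\kappa\ge2$. We write $F_\varphi$ for the risk (1) under $D_\varphi$. The map $\varphi\mapsto F_\varphi$ is affine.

A point $w\in W$ is an *$\alpha$-minimizer* if $F_\varphi(w)\le\min_WF_\varphi+\alpha$. The surrogate *succeeds* on $\varphi$ if every $\alpha$-minimizer decodes to an acceptable classifier.

The surrogate may depend on $\mu$, $\eta$, $\varepsilon$ and the class of targets. It may also be drawn at random, independently of the target, as with random features. Then $\kappa$ bounds the cost of every draw.

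**Remark 2.1.** The definition also covers bounded losses in finite dimension, whatever their geometry. Let $W\subset\mathbb R^d$ be a convex body, $|f|\le1$ and $\alpha\le1$. By John's theorem, after an affine change of variables $W$ contains the unit ball and lies in the ball of radius $d$. On $(1-\alpha/4)W$ the losses are $8/\alpha$-Lipschitz, and restricting to this set raises the minimal risk by at most $\alpha/2$. With accuracy $\alpha/2$ we obtain a surrogate of cost at most $32d/\alpha^2$.

### 2.3 Statistical queries

Since $\mu$ is known, every statistical query reduces to a correlation with the label. An *$(r,Q)$-algorithm* works in $r$ rounds. In each round it chooses at most $Q$ functions $q:X\to[-1,1]$, based on the answers of earlier rounds. A *valid answer* to $q$ is any number within $1/Q$ of $\langle q,\varphi\rangle_\mu$.

The algorithm *succeeds* on $\varphi$ if its output is acceptable whenever all answers are valid. It may also be drawn at random, independently of the target. We do not restrict computation time in either model.

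## 3 Expressivity

We show in Theorem 3.2 that few rounds can simulate a surrogate, and in Theorem 3.3 that a surrogate can simulate few rounds. The dependence on the noise rate matches in the two directions.

### 3.1 From surrogates to rounds

We first show that one round suffices to estimate a gradient, with a number of queries that does not depend on the dimension.

**Lemma 3.1.** *Let $v:X\to\mathcal H$ satisfy $\|v(x)\|\le G$, and let $0<\nu\le1$. There is a $(1,4/\nu^2)$-algorithm that returns, for every $\varphi$, a vector within distance $\nu G$ of $\mathbb E_\mu[\varphi v]$.*

*Proof.* Put $Q=4/\nu^2$. The operator $A:L^2(\mu)\to\mathcal H$ given by $Au=\mathbb E_\mu[uv]$ has squared Hilbert–Schmidt norm $\mathbb E_\mu\|v\|^2\le G^2$. Hence at most $Q$ of its singular values exceed $\nu G/2$. Let $e_i$ be the corresponding left singular vectors.

We ask the queries $q_i(x)=\langle v(x),e_i\rangle/G$, receive answers $a_i$ and return $G\sum_ia_ie_i$. The error inside the span of the $e_i$ is at most $G\sqrt Q/Q=\nu G/2$. The component of $A\varphi$ orthogonal to this span has norm at most $\nu G/2$, because $\|\varphi\|_{L^2(\mu)}\le1$. ∎

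The simulation uses the risk $F_0$ under completely random labels. This function is known without asking any query, and under noise it has almost the same curvature as the true risk.

**Theorem 3.2.** *Consider a convex surrogate of cost $\kappa$. Let $0<\theta\le1$ and $\rho=2\theta/(1+\theta)$, and let $r\ge1$ be an integer with*

$$4\kappa\,\theta\rho^{\,r}\le1.\tag{3}$$

*Then there is an $(r,64r^2\kappa^2)$-algorithm that returns an $\alpha$-minimizer of $F_\varphi$ for every $\varphi$ with $|\varphi|\le\theta$.*

*Proof.* We first make the losses differentiable. Extend each loss to $\mathcal H$ by $w\mapsto\inf_{u\in W}\{f(u,x,y)+G\|u-w\|\}$, and take the Moreau envelope with parameter $\alpha/G^2$. The result is convex, differentiable and $G$-Lipschitz, and on $W$ it lies between $f-\alpha/2$ and $f$. It therefore suffices to find an $\alpha/2$-minimizer for the smoothed losses, which we again call $f$.

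Let $F=F_\varphi$ and $\Phi=(1+\theta)F_0$. Since the risk is affine in $\varphi$, and $(1-\rho)(1+\theta)=1-\theta$, we have

$$\Phi-F=\theta F_{-\varphi/\theta},\qquad F-(1-\rho)\Phi=\theta F_{\varphi/\theta}.\tag{4}$$

The functions $\pm\varphi/\theta$ take values in $[-1,1]$. So both right-hand sides are nonnegative combinations of losses, and they are convex. It follows that

$$(1-\rho)B_\Phi\le B_F\le B_\Phi.\tag{5}$$

The algorithm starts from $w_0\in\arg\min_W\Phi$. Given $w_t$, we have

$$\nabla F(w_t)=\nabla F_0(w_t)+\mathbb E_\mu[\varphi v],\qquad v(x)=\tfrac12\big(\nabla f(w_t,x,1)-\nabla f(w_t,x,-1)\big).$$

Lemma 3.1 with $\nu=1/(4r\kappa)$ gives in one round a vector $p_t$ with $\|p_t-\nabla F(w_t)\|\le\nu G$. We then choose

$$w_{t+1}\in\arg\min_{u\in W}\ \langle p_t,u\rangle+B_\Phi(u,w_t).$$

All these minima exist, since the objectives are convex and continuous and $W$ is weakly compact.

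Let $w^*$ minimize $F$ on $W$, and define

$$E_t=F(w_t)-F(w^*)+B_\Phi(w^*,w_t).$$

Optimality of $w_0$ gives $B_\Phi(w^*,w_0)\le\Phi(w^*)-\Phi(w_0)$. By (4), the function $\Phi-F$ is $\theta G$-Lipschitz. Hence

$$E_0\le(\Phi-F)(w^*)-(\Phi-F)(w_0)\le\theta GR.$$

The optimality condition for $w_{t+1}$, tested with $w^*$, reads

$$\begin{aligned}\langle p_t,w_{t+1}-w^*\rangle&\le\langle\nabla\Phi(w_{t+1})-\nabla\Phi(w_t),\,w^*-w_{t+1}\rangle\\&=B_\Phi(w^*,w_t)-B_\Phi(w^*,w_{t+1})-B_\Phi(w_{t+1},w_t).\end{aligned}$$

Together with (5), this yields

$$\begin{aligned}F(w_{t+1})-F(w^*)&=\langle\nabla F(w_t),w_{t+1}-w^*\rangle+B_F(w_{t+1},w_t)-B_F(w^*,w_t)\\&\le\nu GR+\rho B_\Phi(w^*,w_t)-B_\Phi(w^*,w_{t+1}).\end{aligned}$$

Thus $E_{t+1}\le\rho E_t+\nu GR$. Since $\rho\le1$, condition (3) gives

$$F(w_r)-F(w^*)\le E_r\le(\theta\rho^r+r\nu)GR\le\frac{GR}{2\kappa}=\frac\alpha2.\qquad∎$$

For random classification noise we take $\theta=1-2\eta$. Then $\rho=(1-2\eta)/(1-\eta)\le1-\eta$, so $\lceil\ln(4\kappa)/\eta\rceil$ rounds suffice. No smoothness or strong convexity of the loss is needed.

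### 3.2 From rounds to surrogates

For the converse we encode the rounded answers of an algorithm as a vertex of a cube. Each round contributes one term to the loss, and the weights of the terms decrease geometrically.

**Theorem 3.3.** *Let $r,Q$ be positive integers, $0<\delta<1$ and $\theta=1-2\eta>0$. Suppose that a randomized $(r,Q)$-algorithm succeeds with probability at least $p$ on each noise-free target $h$ of a class. Then there is a randomized convex surrogate in dimension $2rQ^2$, of cost*

$$8rQ^2\Big(\frac{32rQ^4}{\delta}\Big)^r\theta^{-r},$$

*that succeeds with probability at least $p-\delta$ on each $\theta h$.*

*Proof.* Draw the algorithm and pad each round to exactly $Q$ queries. Independently draw $\zeta_1,\dots,\zeta_r$ uniformly from $[0,1]$. Round $j$ uses the thresholds

$$t_{jl}=-1+(l+\zeta_j)/Q,\qquad 0\le l<2Q.$$

Put $b=2Q^2$. We read a string in $\{\pm1\}^b$, indexed by pairs $(i,l)$, as a list of $Q$ answers. The $i$-th answer is $-1+N_i/Q$, where $N_i$ is the number of positive entries with first index $i$. A string $u\in\{\pm1\}^{(j-1)b}$ then determines the queries $q_{u,1},\dots,q_{u,Q}$ of round $j$.

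For a target $h$, define $s=(s_1,\dots,s_r)$ recursively by

$$(s_j)_{il}=\operatorname{sign}\big(\langle q_{s_{<j},i},h\rangle_\mu-t_{jl}\big).\tag{6}$$

The answers read from $s$ are valid for $h$. Put $\xi=\delta/(rb)$. The queries of round $j$ do not depend on $\zeta_j$, so each of their values lies within $\xi$ of a threshold with probability at most $2\xi Q$. Hence, with probability at least $1-\delta$, all differences in (6) have modulus at least $\xi$. We assume from now on that this holds and that the algorithm succeeds on $h$.

Let $\psi_u(x,y)\in[-2,2]^b$ have the entries $y\,q_{u,i}(x)-\theta t_{jl}$. With $W=[-1,1]^{rb}$ and $\beta=\theta\xi/(8b)$, define

$$f(w,x,y)=\sum_{j=1}^r\beta^{j-1}\max_{u\in\{\pm1\}^{(j-1)b}}\Big\{2b\langle u,w_{<j}\rangle-\langle w_j,\psi_u(x,y)\rangle\Big\}.$$

This loss is convex in $w$ and does not depend on $h$.

At $w=s$, the $j$-th maximum is attained at $u=s_{<j}$ for every $(x,y)$. Indeed, any other $u$ loses at least $4b$ in the first term and gains at most $4b$ in the second. At a general $w$, we bound the maximum from below by its term $u=s_{<j}$. The expectation of $\psi_{s_{<j}}$ has the sign pattern $s_j$, and its entries have modulus at least $\theta\xi=8b\beta$. Writing $d_j=\|w_j-s_j\|_1$ and using $\beta\le1/2$, we get

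$$F_{\theta h}(w)-F_{\theta h}(s)\ge\sum_{j=1}^r\beta^{j-1}\Big(8b\beta\,d_j-2b\sum_{i<j}d_i\Big)\ge4b\sum_{j=1}^r\beta^jd_j.$$

For $\alpha=2b\beta^r$, every $\alpha$-minimizer therefore satisfies $d_j\le1/2$ for all $j$, so that $\operatorname{sign}(w)=s$. The decoder returns the output of the algorithm on the answers read from $\operatorname{sign}(w)$, which is acceptable.

Finally, we can take $G=4b\sqrt{rb}$ and $R=2\sqrt{rb}$. The cost is $4rb\beta^{-r}$, which is the stated value. ∎

### 3.3 The noise exponent

Consider a sequence of classes $\mathcal C_n$ with known input distributions $\mu_n$. We say that a family of surrogates or algorithms *learns* it if, for all $n$, $\varepsilon$ and $\delta$, the corresponding member succeeds with probability at least $1-\delta$ for each target in $\mathcal C_n$.

**Corollary 3.4.** *For every real number $a\ge1$, the following are equivalent.*

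1. *There is a polynomial $P$ such that, for every $\eta\in[0,1/2)$, the sequence is learned under random classification noise of rate $\eta$ by convex surrogates of cost at most $P(n,1/\varepsilon,1/\delta)\,(1-2\eta)^{-a}$.*
2. *The sequence is learned without noise by $(\lfloor a\rfloor,Q)$-algorithms, with $Q$ polynomial in $n$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Let $r=\lfloor a\rfloor$. Statement 2 implies statement 1 by Theorem 3.3, applied with $\delta/2$ for both failure probabilities.

Assume statement 1, with $P\ge1$. We use the surrogates for the noise rate given by

$$1-2\eta=\theta=(2^{r+2}P)^{-1/(r+1-a)}.$$

Their cost $\kappa\le P\theta^{-a}$ is polynomial, and

$$4\kappa\theta\rho^r\le2^{r+2}P\,\theta^{r+1-a}=1.$$

We run the algorithm of Theorem 3.2 for $\varphi=\theta h$ and decode its output. Valid answers for $\theta h$ are obtained by multiplying valid answers for $h$ by $\theta$. ∎

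The corollary has two consequences.

- Surrogates of cost polynomial in all parameters, including $1/(1-2\eta)$, exist exactly for the classes that are SQ learnable in a constant number of rounds.
- If there is an admissible exponent $a\ge1$, then there is a least one, and it is an integer. For example, surrogates with exponent $2.9$ can always be replaced by surrogates with exponent $2$.

## 4 Best costs for two learning problems

By Theorem 3.2, lower bounds on rounds give lower bounds on the cost. We state one general bound and apply it to both noise models.

### 4.1 A general lower bound

In the following proposition, the $j$-th part of the labeling cannot be detected until the $(j-1)$-st secret is known.

**Proposition 4.1.** *Let $T\ge2$, let $S_1,\dots,S_T$ be random variables with finite ranges, and let $\varphi=\Delta_1+\dots+\Delta_{T+1}$, where $\Delta_j:X\to\mathbb R$ is determined by the $S_i$ with $i\le j$. Assume the following.*

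1. *We always have $|\varphi|\le\theta\le1$.*
2. *For all $j\ge2$ and $q:X\to[-1,1]$, we have $\mathbb E[\langle q,\Delta_j\rangle_\mu^2\mid S_1,\dots,S_{j-2}]\le\sigma^2$, where $\sigma>0$.*
3. *Every acceptable classifier $g$ satisfies $\langle g,\Delta_{T+1}\rangle_\mu\ge2\sigma$.*

*Then every randomized convex surrogate that succeeds on each such $\varphi$ with probability at least $1/2$ has cost*

$$\kappa\ge\min\Big\{\frac14\Big(\frac{1+\theta}{2\theta}\Big)^T,\ \frac{\sigma^{-1/3}}{11\,T^{3/2}}\Big\}.$$

*Proof.* Suppose that $\kappa$ is smaller than the first term. Since $\theta\le\rho$, condition (3) holds with $r=T-1$. Theorem 3.2, followed by the decoder, gives a randomized $(T-1,Q)$-algorithm with $Q=64T^2\kappa^2$. By averaging, we can fix its randomness so that it succeeds with probability at least $1/2$ over the secrets.

Answer each query $q$ of round $t$ by $\langle q,\Delta_1+\dots+\Delta_t\rangle_\mu$. The queries of round $t$ are then determined by $S_1,\dots,S_{t-1}$. The error of an answer is $\sum_{j>t}\langle q,\Delta_j\rangle_\mu$, which has second moment at most $T^2\sigma^2$ by assumption 2. By Markov's inequality, the probability that some answer is invalid is at most $T^3Q^3\sigma^2$.

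The output is determined by $S_1,\dots,S_{T-1}$. By assumptions 2 and 3, it is acceptable with probability at most $1/4$. Therefore $T^3Q^3\sigma^2\ge1/4$, which gives $\kappa\ge(2\sigma)^{-1/3}/(8T^{3/2})$. This exceeds the second term. ∎

### 4.2 Random classification noise

Let $n\ge40$ and $2\le T\le n$. Fix a code $K\subset\mathbb F_2^n$ with minimum distance at least $n/4$ and $|K|\ge e^{n/8}$. A greedy choice gives such a code, because a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube.

An input is a triple $(j,i,x)\in[T+1]\times[n]\times\mathbb F_2^n$ with independent components. The components $i$ and $x$ are uniform. The level $j$ equals $T+1$ with probability $1/2$ and is otherwise uniform on $[T]$. For $a=(a_1,\dots,a_T)\in K^T$, we put $a_0=a_{T+1}=0$ and define the target

$$h_a(j,i,x)=(-1)^{a_{j-1}\cdot x+a_{j,i}}.\tag{7}$$

Once $a_{j-1}$ is known, each bit of $a_j$ is the sign of one correlation of modulus $1/(2Tn)$. So a $(T,4Tn)$-algorithm recovers $a$. By [12], the class is learnable under noise in time polynomial in $n$ and $1/(1-2\eta)$.

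**Theorem 4.2.** *Let $\kappa^*(\eta)$ be the infimum of the costs of randomized convex surrogates that succeed with probability at least $1/2$ on every target (7), with $\varepsilon=1/8$ and random classification noise of rate $\eta\in[0,1/2)$. Then*

$$\min\Big\{\frac14\Big(\frac{1-\eta}{1-2\eta}\Big)^T,\ \frac{e^{n/48}}{11\,T^{3/2}}\Big\}\ \le\ \kappa^*(\eta)\ \le\ 34\,n^3\Big(\frac{1+2\eta}{1-2\eta}\Big)^T.$$

*The upper bound is achieved by a deterministic surrogate that recovers the target exactly.*

The proof is given in Appendix A.

For $T=n$, the class has cost $O(n^3)$ without noise and cost $2^{\Omega(n)}$ for every fixed $\eta>0$. Its cost is polynomial exactly when $\eta=O(\log(n)/n)$. For fixed $T$, taking $1-2\eta$ to be a small inverse power of $n$ shows that the least exponent in Corollary 3.4 is $T$. Hence every integer exponent $T\ge2$ occurs.

### 4.3 Massart noise

A halfspace $\operatorname{sign}\langle w^*,x\rangle$ with $\|w^*\|=1$ has margin $\gamma$ if $|\langle w^*,x\rangle|\ge\gamma$ on the support of $\mu$, which lies in the unit ball of $\mathbb R^N$. Under Massart noise of any rate $\eta<1/2$, such halfspaces can be learned to error $\eta+\varepsilon$ in time polynomial in $N$, $1/\gamma$ and $1/\varepsilon$ [7]. That algorithm solves a sequence of convex problems. The next result shows that the sequence cannot be replaced by a single problem of polynomial cost.

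**Theorem 4.3.** *There is a constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is a finitely supported distribution $\mu$ on the unit ball of $\mathbb R^N$, with $N\le1/\varepsilon$, such that the following holds for $\gamma=\varepsilon$ and $\eta=1/2-2\varepsilon$. If a randomized convex surrogate succeeds with probability at least $1/2$ for every halfspace of margin $\gamma$ and every Massart noise of rate at most $\eta$, then*

$$\kappa\ge(1/\varepsilon)^{c\,\left(\log(1/\varepsilon)/\log\log(1/\varepsilon)\right)^{1/3}}.$$

The proof is given in Appendix A.

Under random classification noise, a single convex problem does suffice for this class [7]. The two noise models are therefore separated for convex learning, whatever features and decoder are used.

## 5 Discussion

The results explain how noise limits a convex problem. Without noise, a single surrogate can enforce a long chain of deductions, as in Theorem 4.2. With noise, both labels occur at every input with comparable probabilities. By (5), the curvature of the risk is then known in advance up to a constant factor, and a short preconditioned iteration reaches the accuracy $\alpha$. A surrogate can thus encode only as many successive deductions as this iteration has steps.

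The lower bounds allow the surrogate to know the input distribution, so they also apply to distribution-free surrogates. They allow any dimension and any decoder. In contrast to the example of [13], as analyzed in [15], a different parameterization cannot remove the failure.

The model has limitations. It concerns guarantees that follow from small excess risk, for losses that depend on one example at a time. It says nothing about procedures that rely on a particular optimization trajectory or on an exact empirical minimizer. Corollary 3.4 is information-theoretic, since the losses in Theorem 3.3 may be expensive to evaluate. Finally, Theorem 4.3 uses a noise rate close to $1/2$, so it does not subsume the result of [7] for margin losses at a fixed rate.

## 6 Conclusion and outlook

We characterized noise-tolerant convex learning under a known input distribution. Each round of statistical queries corresponds to one factor $1/(1-2\eta)$ in the cost of the best surrogate. As a consequence, any fixed amount of label noise can turn a polynomial cost into an exponential one.

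A natural next step is a characterization for unknown input distributions, where $F_0$ must itself be learned from unlabeled data. It would also be interesting to decide whether Theorem 4.3 holds at a fixed noise rate.

## Appendix A. Further proofs

*Proof of Theorem 4.2.* Put $\theta=1-2\eta$.

**Lower bound.** Let the secrets $S_j=a_j$ be independent and uniform on $K$. Let $\Delta_j$ equal $\theta h_a$ on level $j$ and zero elsewhere.

Fix $j\ge2$ and all secrets except $a_{j-1}$. As $a_{j-1}$ ranges over $K$, the functions $\Delta_j$ are orthogonal in $L^2(\mu)$, because they contain distinct characters of $x$. Their norms are at most $\theta$. Bessel's inequality gives assumption 2 of Proposition 4.1 with $\sigma=\theta e^{-n/16}$.

If $\mu(g\ne h_a)\le1/8$, then $\langle g,\Delta_{T+1}\rangle_\mu\ge\theta(1/2-1/4)$. This is at least $2\sigma$ for $n\ge40$. Since $(1+\theta)/(2\theta)=(1-\eta)/(1-2\eta)$ and $\sigma^{-1/3}\ge e^{n/48}$, the proposition gives the lower bound.

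**Upper bound.** For $a\in K^T$, let $e(a)$ be the vector with coordinates

$$e(a)_{j,u,i,b}=\mathbf 1[a_{j-1}=u,\ a_{j,i}=b],\qquad j\in[T],\ u\in\mathbb F_2^n,\ i\in[n],\ b\in\mathbb F_2.$$

Let $W$ be the convex hull of these vectors. Each has $Tn$ ones, so the diameter of $W$ is at most $\sqrt{2Tn}$. Put

$$\beta=\frac{\theta}{1+2\eta},\qquad c_j=\beta^{j-1}\,\frac{T+1-j}{T}.$$

The loss is zero on level $T+1$. On a level $j\le T$, it is

$$f\big(w,(j,i,x),y\big)=c_j\max\big\{w_{j,u,i,b}:\ (-1)^{u\cdot x+b}\ne y\big\},$$

where the maximum is over $u$ and $b$. This loss is convex and $1$-Lipschitz.

Let $a$ be the target. At $w=e(a)$, the maximum is the indicator that the label was flipped, and its expectation is $\eta$.

Write a general $w\in W$ as $\mathbb E\,e(A)$ for a random $A\in K^T$. Let $d_j$ be the probability that $(A_1,\dots,A_j)\ne(a_1,\dots,a_j)$, with $d_0=0$. We bound the maximum from below by its term with $u=a_{j-1}$. Given $j$ and $i$, the expectation of this term is

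$$\eta\Pr[A_{j-1}=a_{j-1}]+\theta\Pr[A_{j-1}=a_{j-1},\ A_{j,i}\ne a_{j,i}].$$

Distinct codewords differ in at least a quarter of their coordinates. So the average of this expression over $i$ is at least

$$\eta(1-d_{j-1})+\frac\theta4(d_j-d_{j-1}).$$

Each level $j\le T$ has probability $1/(2T)$. Using $c_{T+1}=0$ and $\theta\ge\beta$, we obtain

$$\begin{aligned}F_{\theta h_a}(w)-F_{\theta h_a}(e(a))&\ge\frac1{8T}\sum_{j=1}^Tc_j\big(\theta d_j-(1+2\eta)d_{j-1}\big)\\&=\frac{\theta}{8T^2}\sum_{j=1}^T\beta^{j-1}d_j\ \ge\ \frac{\beta^Td_T}{8T^2}.\end{aligned}$$

For $\alpha=\beta^T/(24T^2)$, every $\alpha$-minimizer has $d_T\le1/3$. Rounding its coordinates to the nearest integer then gives $e(a)$, from which the decoder reads $a$. The cost is at most $24T^2\sqrt{2Tn}\,\beta^{-T}\le34n^3\beta^{-T}$. ∎

*Proof of Theorem 4.3.* Let $T\ge3$, $k=T^3$ and $m=k^{T+1}$. We construct a labeling of the Boolean cube, realize its sign as a halfspace with a margin, and apply Proposition 4.1.

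**The labeling.** Let $x=(x_1,\dots,x_T)$ be uniform on $(\{0,1\}^m)^T$. Let $S_1,\dots,S_T$ be independent uniform $k$-element subsets of $[m]$. Define

$$\ell_j=\sum_{i\in S_j}x_{j,i},\qquad\chi_j=(-1)^{\ell_j},\qquad\chi_0=1,$$

and let $I$ be the set of integers $l$ with $|l-k/2|\le T^2$. Put

$$\psi=\sum_{j=1}^T2^{T+1-j}\,\chi_{j-1}\,\mathbf 1[\ell_j\notin I]+\chi_T.\tag{8}$$

The value of $\psi$ is always an odd integer of modulus less than $2^{T+1}$. Let $J$ be the first index with $\ell_J\notin I$, and let $J=T+1$ if there is none. The $J$-th term of (8) outweighs all later terms, so

$$h:=\operatorname{sign}\psi=\chi_{J-1}.$$

Hoeffding's inequality gives $\Pr_x[\ell_j\notin I]\le2e^{-2T}$. For every choice of the secrets, we therefore have

$$\mathbb E_x|\psi-\chi_T|\le2^{T+2}e^{-2T}\le\tfrac14.\tag{9}$$

**The halfspace.** Let $p$ be the Lagrange polynomial that interpolates $(-1)^l$ on $I$. Put

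$$p_0=1,\qquad p_j=p(\ell_j),\qquad v_j=\prod_{l\in I}(\ell_j-l)^2.$$

If $\ell_j\in I$, then $p_j=\chi_j$ and $v_j=0$. Otherwise $v_j\ge1$.

For a polynomial in $x$, let $\|\cdot\|_1$ denote the sum of the moduli of its coefficients. This norm is submultiplicative and bounds the values on the cube. Each factor $\ell_j-l$ has norm at most $2k$, and the denominators in the Lagrange formula are nonzero integers. Hence $\|p_j\|_1$ and $\|v_j\|_1$ are at most

$$L=(2k)^{2|I|}=T^{O(T^2)}.$$

With $M=2L^2+1$, define

$$P=\sum_{j=1}^TM^{T+1-j}\,p_{j-1}v_j+p_T.$$

If $J=T+1$, then $P=\chi_T=h$. Otherwise the terms with $j<J$ vanish, and the $J$-th term has sign $h$ and modulus at least $M^{T+1-J}$. The later terms have total modulus at most

$$\frac{L^2M^{T+1-J}}{M-1}=\frac{M^{T+1-J}}2.$$

Thus $hP\ge1$ everywhere on the cube.

The polynomial $P$ has degree at most $7T^2$, and $\|P\|_1\le L^2M^{T+1}=T^{O(T^3)}$. The number $N$ of monomials of degree at most $7T^2$ satisfies $N\le(Tm+1)^{7T^2}=T^{O(T^3)}$.

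Map $x$ to the vector of these monomials, divided by $\sqrt N$. This map is injective, takes values in the unit ball and does not depend on the secrets. Let $\mu$ be the image of the uniform distribution. On its support, $h$ is a halfspace with margin at least $1/(\sqrt N\|P\|_1)$. So there is an absolute constant $C\ge1$ such that both $N$ and the inverse margin are at most $T^{CT^3}$.

**The lower bound.** Given $\varepsilon$, choose the largest $T$ with $T^{CT^3}\le1/\varepsilon$. Then $\log(1/\varepsilon)=\Theta(T^3\log T)$. Set

$$\varphi=4\varepsilon\psi,\qquad\theta=2^{T+3}\varepsilon.$$

For small $\varepsilon$ we have $|\varphi|\le\theta\le\sqrt\varepsilon/2$. Moreover $\varphi h\ge4\varepsilon=1-2\eta$, so $\varphi$ is a Massart labeling of $h$.

Let $\Delta_1,\dots,\Delta_{T+1}$ be the terms of (8), multiplied by $4\varepsilon$. Fix $j\ge2$ and all secrets except $S_{j-1}$. The function $\Delta_j$ depends on the block $x_{j-1}$ only through the character $\chi_{j-1}$. So different values of $S_{j-1}$ give orthogonal functions of norm at most $1$. Since $\binom mk\ge(m/k)^k=T^{3T^4}$, Bessel's inequality gives assumption 2 with

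$$\sigma=T^{-3T^4/2}.$$

An acceptable classifier $g$ has error at most $1/2-\varepsilon$, which means $\langle g,\varphi\rangle_\mu\ge2\varepsilon$. By (9), this implies $\langle g,\Delta_{T+1}\rangle_\mu\ge\varepsilon$, and $\varepsilon\ge2\sigma$ for small $\varepsilon$. Proposition 4.1 now gives

$$\kappa\ge\min\Big\{\frac14\varepsilon^{-T/2},\ \frac{T^{T^4/2}}{11\,T^{3/2}}\Big\}\ge(1/\varepsilon)^{\Omega(T)}.$$

The claim follows from $T=\Theta\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1/3}\big)$. ∎
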